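# On the Gain of the Likelihood Approach Over Chained Bridge Sampling

Claude

*Autonomous unpublished manuscript*

A ratio of normalizing constants can be estimated by chaining bridge sampling estimators between neighboring distributions, or by maximum likelihood from the pooled draws. The likelihood approach is known to be asymptotically at least as efficient. We ask how much more efficient it can be, when independent samples of equal size are drawn along a geometric path and the ratio between its two ends is estimated. For an arbitrary schedule, we show that the largest ratio of asymptotic variances over all baseline measures is comparable, up to universal constants, to the Muckenhoupt $A_2$ characteristic of the schedule. For equal spacing, the ratio never exceeds 3/2, whatever the baseline measure and the number of distributions. With three or more equally spaced distributions, the worst case is at least 9/8, and it tends to 9/8 as the overlap between neighbors becomes perfect. Halving the two end samples makes the chain fully efficient in that limit.

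KEY WORDS: Bennett acceptance ratio; Bridge sampling; Geometric path; Muckenhoupt weight; Relative efficiency.

## 1. INTRODUCTION

Ratios of normalizing constants are often computed by sampling along a path. Let $\mu$ be a nonnegative baseline measure on a state space $\mathcal X$. For a schedule $\theta_0<\dots<\theta_m$, let

$$q_j(x)=q(x)\exp\{\theta_jU(x)\},\qquad Z_j=\int q_j\,d\mu,\qquad dP_j=\frac{q_j}{Z_j}\,d\mu,$$

where $q\ge0$. This is the geometric path from $q_0$ to $q_m$ (Gelman and Meng 1998). It covers tempering, power posteriors, and linear coupling of two energy functions. Assume that $Z_0$ and $Z_m$ are finite and positive and that $U$ is not almost surely constant under $P_0$. Suppose that $n$ independent draws are available from each $P_j$, and write $\tilde E_j$ for the $j$th sample average. The quantity of interest is $\log(Z_m/Z_0)$. In asymptotic statements, $n\to\infty$ and everything else is fixed.

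Two estimators are in common use. The *chain* estimates each $r_j=Z_j/Z_{j-1}$ by solving

$$\tilde E_{j-1}\left[\frac{q_j}{\hat r_jq_{j-1}+q_j}\right]=\tilde E_j\left[\frac{\hat r_jq_{j-1}}{\hat r_jq_{j-1}+q_j}\right],\tag{1}$$

and reports $\sum_j\log\hat r_j$. Equation (1) defines the optimal bridge sampling estimator (Bennett 1976; Meng and Wong 1996). The maximum likelihood estimator (MLE) of Kong, McCullagh, Meng, Nicolae, and Tan (2003) instead solves

$$\hat Z_j=\sum_{k=0}^m\tilde E_k\left[\frac{q_j}{\sum_{l}q_l/\hat Z_l}\right],\qquad 0\le j\le m.\tag{2}$$

In chemistry the two methods are called BAR and MBAR (Shirts and Chodera 2008). Denote their asymptotic variances by $V_C/n$ and $V_L/n$.

Tan (2004, thm. 1) proved that the MLE is optimal among extended bridge sampling estimators, so that $V_L\le V_C$. His example has three normal distributions with means 0, 1, and 2 and unit variance. There the standard errors are .175 for the chain and .168 for the MLE. The theorem gives the sign of the difference, and the example suggests that the difference is small. Must it be small?

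Off the geometric path the answer is no. If $P_0=P_2\ne P_1$, then the MLE of $Z_2/Z_0$ is exact and the chain is not. On the geometric path, define

$$R=\sup\frac{V_C}{V_L},$$

where the schedule is fixed and the supremum is over all $(\mu,q,U)$ as above. We investigate two situations.

(I) The schedule is arbitrary, with gaps $\Delta_j=\theta_j-\theta_{j-1}$. We show that $R$ is bounded above and below by universal multiples of

$$A=\max_{0\le i<k\le m}\ \frac{(k-i)\sum_{j=i+1}^k\Delta_j^2}{(\theta_k-\theta_i)^2}\tag{3}$$

(Sec. 2). The number of distributions, the dimension, the overlap, and the presence of phase transitions play no further role.

(II) The schedule is equally spaced and $m\ge2$. We show that $9/8\le R\le3/2$, and that 9/8 is the sharp limit as the overlap between neighbors becomes perfect (Sec. 3).

The two estimators have been compared numerically, for example by Paliwal and Shirts (2011). Li, Van Koten, Dinner, and Thiede (2023) decomposed the variance of the MLE into contributions from the samplers. The closest theoretical result that we know of is due to Micaletto (2026, cor. 15). He expressed the variance of the MLE through an effective resistance and compared that resistance with a sum over neighboring pairs. His comparison applies to any path, but it involves correction factors that depend on the distributions. We have not found an earlier bound on $V_C/V_L$ that is uniform in the baseline measure.

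## 2. ARBITRARY SCHEDULE

Both estimators depend on a draw only through $U$. We may therefore take $\mathcal X=\mathbb R$ and $q_j(x)=e^{\theta_jx}$, replacing $\mu$ by the image of $q\,d\mu$ under $U$. Let $p_j=q_j/Z_j$, and let $E_j$, $\mathrm{var}_j$, and $\mathrm{cov}_j$ refer to $P_j$. For the $j$th *link*, $1\le j\le m$, define

$$\sigma_j=\frac{p_j}{p_{j-1}+p_j},\qquad h_j=\frac{p_{j-1}p_j}{p_{j-1}+p_j},\qquad H_j=\int h_j\,d\mu,\qquad s_j=\frac{\sigma_j}{H_j}.$$

Then $v_j=1/H_j-2$ is $n$ times the asymptotic variance of $\log\hat r_j$. Put $s_0=s_{m+1}=0$, $\phi_j=s_j+s_{j+1}$, and $C_j=\mathrm{cov}_j(s_j,s_{j+1})$.

Lemma 1 restates the standard large sample theory (Gill, Vardi, and Wellner 1988; Tan 2004). It allows $\nu_jn$ draws from $P_j$, with the MLE modified accordingly and (1) unchanged. Elsewhere $\nu_j=1$ unless we say otherwise.

**Lemma 1.** With $g$ ranging over functions that are square integrable under every $P_j$,

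$$V_L=\max_g\Big\{2(E_mg-E_0g)-\sum_{j=0}^m\nu_j\,\mathrm{var}_j\,g\Big\},\qquad V_C=\sum_{j=0}^m\nu_j^{-1}\mathrm{var}_j\,\phi_j,\tag{4}$$

and

$$V_C-V_L=\min_g\sum_{j=0}^m\nu_j\,\mathrm{var}_j(\phi_j/\nu_j-g).\tag{5}$$

If every $\nu_j=1$, then $C_j\ge0$ and

$$\sum_jv_j\ \le\ V_C=\sum_{j=1}^mv_j+2\sum_{j=1}^{m-1}C_j\ \le\ 2\sum_jv_j.\tag{6}$$

Our first result determines the worst case for every schedule. All proofs are given in the Appendix.

**Theorem 1.** There is a universal constant $K$ such that, for every $m\ge1$ and every schedule,

$$A/17\le R\le KA.$$

The lower bound holds already for a baseline measure with two atoms.

The quantity $A$ has two interpretations. First, $A-1$ is the largest squared coefficient of variation of a run of consecutive gaps, and $1\le A\le m$. Second, consider the design density, equal to $1/\Delta_j$ on the $j$th gap. The ratio in (3) is the average of this density over $[\theta_i,\theta_k]$ times the average of its reciprocal. Thus $A$ is the $A_2$ characteristic of Muckenhoupt (1972), restricted to intervals that end at design points.

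The two-atom measure represents a phase transition located where the schedule is most uneven. Theorem 1 says that, up to a constant, no problem is worse for the chain. If the sample sizes differ by at most a factor $\kappa$, then (4) shows that $R$ changes by at most that factor.

### 2.1 Illustration

Consider first the power schedule $\theta_j=(j/m)^a$, $a>0$, used for marginal likelihoods (Friel and Pettitt 2008). Here $\Delta_j$ is of order $j^{a-1}m^{-a}$. Runs with $i\ge k/2$ have comparable gaps. For the other runs, the ratio in (3) is at most of order $k^{1-2a}\sum_{j\le k}j^{2a-2}$, and this order is attained at $i=0$. Hence $R$ stays bounded as $m\to\infty$ if and only if $a>1/2$. The usual choices $a>1$ lose only a bounded factor, although their gaps are very unequal.

Consider next the schedule $\theta_j=\theta_0e^{cj}$ with $\theta_0,c>0$, common in tempering. Summing geometric series gives $A=m\tanh(c/2)/\tanh(mc/2)$. Hence $R$ is of exact order $\min\{m,\,1+\log(\theta_m/\theta_0)\}$.

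Finally, equal overlaps between neighbors give no protection. Let $\theta_j=-M^{-j}$. Let $\mu$ have mass 1 at 0 and mass $\epsilon(1+\epsilon)^{l-1}$ at $M^{l-1/2}$ for $1\le l\le m$. As $M\to\infty$, $P_j$ tends to the normalized restriction of $\mu$ to its first $j+1$ atoms, and every $v_j$ tends to $\epsilon$. If then $\epsilon\to0$, formula (4) gives $V_L/\epsilon\to\sum_{l=1}^m1/l$. By (6), the chain loses a factor of at least $m/(1+\log m)$ in the limit.

## 3. EQUAL SPACING

For equal spacing, $A=1$, and Theorem 1 gives a universal bound. A different argument gives a small one. Let $\eta=\max_jv_j$, which is small when all neighboring distributions overlap well.

**Theorem 2.** Assume that the schedule is equally spaced and $m\ge2$.

(a) For every baseline measure,

$$\sum_{j=1}^mv_j\le V_L\le V_C\le\tfrac32V_L.$$

(b) There is a universal constant $K$ such that $V_C\le(\tfrac98+K\sqrt\eta)\,V_L$.

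(c) For every $m\ge 2$, there is a sequence of two-atom baseline measures along which $\eta\to0$ and $V_C/V_L\to9/8$.

The standard error of the chain is thus never more than 23% above that of the MLE. For closely overlapping neighbors the worst excess is about 6%, uniformly in $m$. Tan's normal example, with an excess of about 4%, is not far from this value.

The first inequality in (a) has a separate use. Adding the variances of the links is known to give an incorrect variance for the chain, because neighboring links share a sample (Mey et al. 2020). Under equal spacing, this sum is a lower bound even for the variance of the MLE. By (6), it is at least half of either variance.

### 3.1 End Correction

The factor 9/8 comes from the ends of the path. Each interior sample serves two links, whereas each end sample serves one. The loss disappears if the sample sizes reflect this.

**Theorem 3.** Assume that the schedule is equally spaced and $m\ge2$. Take $n/2$ draws from each of $P_0$ and $P_m$ and $n$ draws from every other $P_j$, and define the chain by (1). Then, with both variances computed under this design,

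$$V_L\ge(1-K\eta)\,V_C$$

for a universal constant $K$.

## 4. SUMMARY

For independent samples of equal size along a geometric path, the largest possible gain of the likelihood approach over chained bridge sampling is determined, up to constants, by the unevenness (3) of the schedule. Under equal spacing, the chain always retains at least two-thirds of full efficiency.

We have not determined the exact value of $R$ under equal spacing. We conjecture that it is 9/8 for every $m\ge2$, but we prove only that it lies in $[9/8,3/2]$. The constants $K$ have not been optimized. The results concern the ratio between the ends of the path, and they do not cover Markov chain draws.

## APPENDIX: PROOFS

We write $a\lesssim b$ if $a$ is at most a universal constant times $b$. Integrals are with respect to $\mu$ unless indicated otherwise. Let $S=\sum_j\nu_jp_j$.

### Proof of Lemma 1

Let $\epsilon_j=\log(\hat Z_j/Z_j)$, $\mathbf O=(\int p_jp_k/S)_{j,k}$, and $\mathbf\Lambda=\mathrm{diag}(\nu_j)$. Linearizing the likelihood equations gives

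$$[(\mathbf I-\mathbf O\mathbf\Lambda)\boldsymbol\epsilon]_j=\sum_k\nu_k(\tilde E_k-E_k)(p_j/S)+o_p(n^{-1/2}).$$

The matrix $\mathbf O\mathbf\Lambda$ is stochastic with positive entries. Hence $(\mathbf I-\mathbf\Lambda\mathbf O)\mathbf a=\mathbf e_m-\mathbf e_0$ has a solution, where the $\mathbf e_j$ are unit vectors. Put $g_*=\sum_ja_jp_j/S$. To first order, $\epsilon_m-\epsilon_0=\sum_k\nu_k(\tilde E_k-E_k)g_*$, so $V_L=\sum_k\nu_k\mathrm{var}_k\,g_*$. Moreover, $\sum_k\nu_kp_k(g_*-E_kg_*)=p_m-p_0$. Thus $\sum_k\nu_k\mathrm{cov}_k(g_*,g)=E_mg-E_0g$ for all $g$, and completing the square gives the formula for $V_L$.

Linearizing (1) gives $\log(\hat r_j/r_j)=(\tilde E_{j-1}-E_{j-1})s_j+(\tilde E_j-E_j)s_j$ to first order. This yields the formula for $V_C$. Since $E_{j-1}\sigma_j=H_j=1-E_j\sigma_j$, we have

$$\mathrm{cov}_{j-1}(s_j,g)+\mathrm{cov}_j(s_j,g)=E_jg-E_{j-1}g.$$

Summing over $j$ gives $\sum_j\mathrm{cov}_j(\phi_j,g)=E_mg-E_0g$, and hence (5). Taking $g=s_j$ gives $\mathrm{var}_{j-1}s_j+\mathrm{var}_js_j=v_j$. Finally, the $s_j$ are increasing functions, so $0\le2C_j\le\mathrm{var}_js_j+\mathrm{var}_js_{j+1}$. This proves (6).

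### Proof of Theorem 1

Let $\tau_j$ be the total variation distance between $P_{j-1}$ and $P_j$. We have $(1-\tau_j)/2\le H_j\le1/2$ and

$$1-2H_j=\frac12\int\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}.$$

This integral expression lies between $\tau_j^2$ and $\tau_j$. It is also at most $2(1-\beta)\le2(1-\beta^2)$, where $\beta=\int\sqrt{p_{j-1}p_j}$. Consequently, for every real $c$,

$$2\tau_j^2\le v_j\le\frac{2\tau_j}{1-\tau_j},\qquad v_j\le\frac4{1-\tau_j}\int(\sqrt{p_j}-c\sqrt{p_{j-1}})^2.\tag{A.1}$$

A *segment* is an interval $I=[a,b]$ whose ends are distinct design points. We write $j\in I$ if the $j$th gap lies in $I$.

**Lower bound.** Let $I$ attain (3) and contain $k$ gaps. Put atoms at 0 and $2/|I|$, with masses such that the probability $\pi(\theta)$ of the upper atom is 1/2 at the midpoint of $I$. On $I$ the logit of $\pi$ lies in $[-1,1]$, so $\pi(1-\pi)\ge.196$. By (4),

$$V_L=\frac{\{\pi(\theta_m)-\pi(\theta_0)\}^2}{\sum_j\pi(\theta_j)\{1-\pi(\theta_j)\}}\le\frac1{.196\,k}.$$

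For $j\in I$ we have $\tau_j\ge.196\cdot2\Delta_j/|I|$. Thus (6) and (A.1) give $V_C/V_L\ge8(.196)^3A\ge A/17$.

**Upper bound.** By (6), it suffices to show that $\sum_jv_j\lesssim AV_L$. We bound $V_L$ from below with step functions, in the spirit of the cutset bound of Nash-Williams (1959). We then charge each link to a step or to an end of the path.

*Step 1: Segments.* Let $\psi(\theta)=\log\int e^{\theta x}$ and $p_\theta=e^{\theta x-\psi(\theta)}$. In this proof, the subscripts $a$ and $b$ refer to values of $\theta$. For a segment $I=[a,b]$, let $\tau_I$ be the total variation distance between $P_a$ and $P_b$. Define

$$x_I=\frac{\psi(b)-\psi(a)}{|I|},\qquad D_I(\theta)=\psi(\theta)-\psi(b)-(\theta-b)x_I.$$

The function $D_I$ is convex and vanishes at $a$ and $b$. We have

$$p_\theta(x)=p_b(x)\exp\{(\theta-b)(x-x_I)-D_I(\theta)\},\tag{A.2}$$

and the same holds with $a$ in place of $b$. In particular, $P_a(x>x_I)+P_b(x\le x_I)=1-\tau_I$.

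For $\theta\in I$, $e^{D_I(\theta)}$ is the integral of a weighted geometric mean of $p_a$ and $p_b$. It is therefore at least $1-\tau_I$. At the midpoint it is at most $(1-\tau_I^2)^{1/2}$, so that $D_I\le-\tau_I^2/2$ there. By convexity,

$$1-\tau_I\le e^{D_I}\le1\ \text{ on }I,\qquad D_I(\theta)\ge\tau_I^2\,\frac{\mathrm{dist}(\theta,I)}{|I|}\ \text{ off }I.\tag{A.3}$$

Let $T_I=\sum_{j\in I}\tau_j$. Since $p_\theta(x)$ is unimodal in $\theta$, we have $1+T_I=\int\max_{\theta_i\in I}p_i$. By (A.2) and (A.3), this is at most $(1+\tau_I)/(1-\tau_I)$. Hence

$$T_I/(2+T_I)\le\tau_I\le T_I.\tag{A.4}$$

*Step 2: Step functions.* Put $\gamma=21^{-2}$ and

$$N_I=\sum_{i=0}^m\exp\{-\gamma\,\mathrm{dist}(\theta_i,I)/(2|I|)\}.$$

Let $\omega_I=1-\tau_I$ if $I$ is a single gap, and $\omega_I=1$ otherwise. We claim that, for any family of segments with disjoint interiors and $\tau_I\ge1/21$,

$$\sum_I\frac1{\omega_IN_I}\lesssim V_L.\tag{A.5}$$

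Take $g=\sum_I\beta_I1\{x>x_I\}$ with $\beta_I=c/(\omega_IN_I)$ and $c>0$. The $P_j$ are stochastically increasing, so $E_mg-E_0g\ge\sum_I\beta_I\tau_I$.

Write $D_I^+=\max(D_I,0)$. Then

$$\mathrm{var}_i\,1\{x>x_I\}\le\omega_Ie^{-D_I^+(\theta_i)}.$$

For $\theta_i\ge b$, this follows from $P_i(x\le x_I)\le e^{-D_I(\theta_i)}P_b(x\le x_I)$. The case $\theta_i\le a$ is symmetric, and the case $a<\theta_i<b$ is trivial. The triangle and Cauchy–Schwarz inequalities now give

$$\mathrm{var}_i\,g\le\Big(\sum_Ie^{-D_I^+(\theta_i)/2}\Big)\sum_I\beta_I^2\omega_Ie^{-D_I^+(\theta_i)/2}.$$

The first factor is bounded. Indeed, let $I'$ be a member of the family to the right of $I$. The slope of the chord of $\psi$ over the left half of $I'$ is at least $x_I$ and at most $x_{I'}-\gamma/|I'|$. Thus $D_I$ increases across $I'$ by $|I'|(x_{I'}-x_I)\ge\gamma$. The same argument applies on the left. If $k$ members lie between $I$ and $\theta_i$, then $D_I^+(\theta_i)\ge\gamma k$, and the factor is dominated by two geometric series.

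Summing over $i$ and using (A.3), we obtain $\sum_i\mathrm{var}_i\,g\lesssim\sum_I\beta_I^2\omega_IN_I$. A small universal $c$ in (4) gives (A.5).

We also use $g=(p_m-p_0)/S$ in (4). Bounding variances by second moments gives

$$\int(p_m-p_0)^2/S\le V_L.\tag{A.6}$$

*Step 3: The role of $A$.* For real $t$ and $\lambda>0$, define

$$N(t,\lambda)=\sum_{i=0}^me^{-\lambda|\theta_i-t|},\qquad F(t,\lambda)=\sum_{j=1}^m\Big(\int_{\theta_{j-1}}^{\theta_j}\lambda e^{-\lambda|\theta-t|}\,d\theta\Big)^2.$$

We claim that, for all $\lambda,\lambda'>0$,

$$F(t,\lambda)\,N(t,\lambda')\lesssim A\max(1,\lambda/\lambda')^2.\tag{A.7}$$

First let $\lambda'=\lambda$. For $u>0$, let $J=[t-u/\lambda,\,t+u/\lambda]$. Let $k(u)$ be the number of design points in $J$, and put $f(u)=\lambda^2\sum_j|J\cap[\theta_{j-1},\theta_j]|^2$. We show that $k(u)f(u)\le72Au^2$.

Suppose that a gap of length $\Delta\ge|J|$ meets $J$. This gap and the design points in $J$ lie in a segment of length at most $2\Delta$. By (3), the segment has at most $4A$ gaps. Thus $k(u)\le5A$, while $f(u)\le4u^2$.

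Otherwise, the gaps meeting $J$, if there are any, form a segment of length at most $6u/\lambda$. Their number is at least $k(u)/2$, and (3) gives the asserted bound.

Now $N(t,\lambda)=\int_0^\infty k(u)e^{-u}du$, and Jensen's inequality gives $F(t,\lambda)\le\int_0^\infty f(u)e^{-u}du$. Both $k$ and $f$ are nondecreasing, so

$$F(t,\lambda)N(t,\lambda)\le72A\int_0^\infty\!\!\int_0^\infty\max(u,u')^2e^{-u-u'}\,du\,du'\lesssim A.$$

The general case follows because $N$ decreases in $\lambda$, and $F(t,\lambda)\le(\lambda/\lambda')^2F(t,\lambda')$ for $\lambda\ge\lambda'$.

We also note that

$$N_I\le e^{\gamma/2}N\big(t,\gamma/(2|I|)\big)\quad\text{if $t$ is an end of $I$}.\tag{A.8}$$

*Step 4: Long links.* Call link $j$ *long* if $\tau_j\ge1/10$, and *short* otherwise. Let $I$ be the gap of a long link and $t$ one of its ends. Then $F(t,\gamma/(2|I|))\ge(1-e^{-\gamma/2})^2$, so (A.7) and (A.8) give $N_I\lesssim A$. Also, $v_j\le2/\omega_I$ by (A.1). Applying (A.5) to these gaps yields

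$$\sum_{j\text{ long}}v_j\lesssim AV_L.\tag{A.9}$$

Next divide the links into consecutive *blocks*. Starting from the left, close a block as soon as its $\tau_j$ sum to at least 1/10. Attach any remainder to the last closed block. If no block is closed, let all links form one block.

In each block, the $\tau_j$ of the short links sum to less than 3/10, so their $v_j$ sum to less than 1. If there are at least two blocks, then each has $\tau_I\ge1/21$ by (A.4), and (A.5) gives

$$\sum_{\text{blocks }I}1/N_I\lesssim V_L.\tag{A.10}$$

Call a block *regular* if neither it nor an adjacent block contains a long link. There are at most three irregular blocks for each long link, and each long link has $v_j\ge1/50$. By (A.9), the irregular blocks contribute $\lesssim AV_L$ to $\sum_jv_j$.

*Step 5: Regular blocks.* Let $I=[a,b]$ be regular, so that $\tau_I<3/10$. Put $y=x-x_I$. In (A.1), take $c=\exp[\{D_I(\theta_{j-1})-D_I(\theta_j)\}/2]$. Then (A.2) and (A.3) give

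$$\sum_{j\in I}v_j\lesssim\int F_I(y)\,dP_b,\qquad F_I(y)=\sum_{j\in I}\big(e^{(\theta_j-b)y/2}-e^{(\theta_{j-1}-b)y/2}\big)^2.$$

Let $B_I$ be the part of this integral over $y>0$. It suffices to show that $\sum_IB_I\lesssim AV_L$. The part over $y<0$ is treated in the same way after the reflection $(x,\theta)\mapsto(-x,-\theta)$.

Suppose first that another block $I'$ begins at $b$. Put $\ell=\min(|I|,|I'|)$. Since $\tau_{I\cup I'}\le6/10$, (A.3) gives

$$\frac\ell2(x_{I'}-x_I)\le\frac{|I||I'|}{|I|+|I'|}(x_{I'}-x_I)=-D_{I\cup I'}(b)\le\log\frac52.$$

By convexity of $\psi$, it follows that $E_be^{\ell y}\le e^{\ell(x_{I'}-x_I)}\lesssim1$. For $y>0$, (A.7) and (A.8) give

$$F_I(y)\le F(b,y/2)\lesssim\frac{Ae^{\ell y}}{N(b,\gamma/(2\ell))}\lesssim Ae^{\ell y}\Big(\frac1{N_I}+\frac1{N_{I'}}\Big).$$

By (A.10), the sum of $B_I$ over all such blocks is $\lesssim AV_L$.

It remains to treat the block with $b=\theta_m$. For $y>0$, put $\lambda=\max(y/2,\gamma/|I|)$. By (A.2) and (A.3),

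$$p_i\lesssim p_me^{-\lambda(b-\theta_i)}\quad\text{for every }i.$$

For $\theta_i\in I$, this uses $\tau_I<3/10$. For $\theta_i<a$, it uses $\tau_I^2\ge\gamma$, which holds because there is then more than one block. Thus $S\lesssim p_mN(b,\lambda)$. Also, $p_0\le p_me^{-y|I|}$, because $D_I(\theta_0)\ge0$.

On $I$ we have $e^{-y|\theta-b|/2}\le e^\gamma e^{-\lambda|\theta-b|}$, and $y/\lambda\lesssim\min(1,y|I|)$. Hence $F_I(y)\lesssim\min(1,y|I|)^2F(b,\lambda)$. By (A.7),

$$p_mF_I(y)\lesssim\frac{A\,p_m\min(1,y|I|)^2}{N(b,\lambda)}\lesssim A\,\frac{(p_m-p_0)^2}{S}.$$

Now (A.6) gives $B_I\lesssim AV_L$, which completes the proof.

### Proof of Theorem 2

Rescale $x$ so that all gaps equal 1. Then $\sigma_j=e^x/(e^x+r_j)$. The ratios $r_j$ are strictly increasing, by strict convexity of $\psi$. With the conventions $\sigma_0=1$ and $\sigma_{m+1}=0$, we have $\sigma_0>\sigma_1>\dots>\sigma_{m+1}$. Write $\bar z=1-z$ for any quantity $z$.

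For bounded functions $\chi=(\chi_0,\dots,\chi_m)$, define the seminorm

$$\|\chi\|^2=\min_g\sum_j\mathrm{var}_j(\chi_j-g).$$

By (5), $V_C-V_L=\|\phi\|^2$. Our main tool is the bound

$$\|\chi\|^2\le\sum_{j=1}^mT_j(\chi),\qquad T_j(\chi)=\min_{c\in\mathbb R}\int\frac{h_j(\chi_j-\chi_{j-1}-c)^2}{\sigma_{j-1}-\sigma_{j+1}}.\tag{A.11}$$

It comes from a discrete analogue, in the index $j$, of the variance inequality of Brascamp and Lieb (1976).

To prove (A.11), fix $x$ and real numbers $a_0,\dots,a_m$. Let $g=\sum_jp_ja_j/S$, $Q=\sum_jp_j(a_j-g)^2$, and $f_j=\sum_{i\ge j}p_i(a_i-g)$. Then $f_0=f_{m+1}=0$, and

$$Q=\sum_{j=1}^mf_j(a_j-a_{j-1})=\sum_{j=1}^m\frac{f_j^2}{h_j}-2\sum_{j=1}^{m-1}\frac{f_jf_{j+1}}{p_j}.$$

Since $h_j=p_j\bar\sigma_j$ and $h_{j+1}=p_j\sigma_{j+1}$, we have

$$\frac{2f_jf_{j+1}}{p_j}\le\frac{\sigma_{j+1}f_j^2}{h_j}+\frac{\bar\sigma_jf_{j+1}^2}{h_{j+1}}.$$

Thus $Q\ge\sum_j(\sigma_{j-1}-\sigma_{j+1})f_j^2/h_j$. Applying the Cauchy–Schwarz inequality to the first expression for $Q$ gives

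$$Q\le\sum_j\frac{h_j(a_j-a_{j-1})^2}{\sigma_{j-1}-\sigma_{j+1}}.$$

Take $a_j=\chi_j(x)-c_j$ with arbitrary constants $c_j$ and integrate. This proves (A.11).

**Relations between neighboring links.** Let

$$o_j=H_j/\bar H_j\in(0,1),\qquad t_j=o_j+o_{j+1},\qquad\rho_j=r_j/r_{j+1}.$$

Then $v_j=\bar o_j/o_j$ and $1/\bar H_j=1+o_j$. Direct calculation gives $\bar\sigma_j\sigma_{j+1}=(\rho_j/\bar\rho_j)(\sigma_j-\sigma_{j+1})$. Taking expectations under $P_j$, we obtain

$$G_j:=\int h_j\sigma_{j+1}=H_jH_{j+1}\bar C_j=\frac{\rho_j}{\bar\rho_j}(\bar H_j-H_{j+1}).\tag{A.12}$$

Equivalently,

$$\bar C_j=\frac{\rho_j}{\bar\rho_j}\cdot\frac{1-o_jo_{j+1}}{o_jo_{j+1}}.\tag{A.13}$$

In particular, $C_j\le1$. We claim that

$$t_j-1\le\rho_j\le o_jo_{j+1}.\tag{A.14}$$

The upper bound follows from $C_j\ge0$.

For the lower bound, work under $P_j$ with $Y=1/\sigma_j$ and $W=1/\bar\sigma_{j+1}$. Both have mean 2, and $YW=Y+W-\bar\rho_j$. Hence

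$$E_j(YW)=3+\rho_j,\qquad E_j(Y/W)=1+\bar\rho_j\bar H_{j+1},\qquad E_j(W/Y)=1+\bar\rho_j\bar H_j.$$

For $\alpha+\beta=1$, the Cauchy–Schwarz inequality gives

$$4\le E_j(YW)\,E_j\frac{(\alpha Y+\beta W)^2}{YW}=(3+\rho_j)\{1+\bar\rho_j(\alpha^2\bar H_{j+1}+\beta^2\bar H_j)\}.$$

The minimum of $\alpha^2\bar H_{j+1}+\beta^2\bar H_j$ is $1/(2+t_j)$. It follows that $2+t_j\le3+\rho_j$, as claimed.

Combining (A.13), (A.14), and $o_jo_{j+1}\le t_j^2/4$, we find

$$C_j\le(2-t_j)/t_j^2\quad\text{if }t_j\ge1.\tag{A.15}$$

**(a)** Up to an additive constant, $\phi_j-\phi_{j-1}=X_j^++X_j^-$, where

$$X_j^+=\frac{\sigma_{j+1}}{H_{j+1}}-\frac{\sigma_j}{\bar H_j}\quad(j<m),\qquad X_j^-=\frac{\bar\sigma_{j-1}}{H_{j-1}}-\frac{\bar\sigma_j}{\bar H_j}\quad(j>1),$$

and $X_1^-=(H_1-\bar\sigma_1)/\bar H_1$, $X_m^+=(H_m-\sigma_m)/\bar H_m$. By the Cauchy–Schwarz inequality,

$$T_j(\phi)\le\int\frac{h_j(X_j^+)^2}{\sigma_j-\sigma_{j+1}}+\int\frac{h_j(X_j^-)^2}{\sigma_{j-1}-\sigma_j}.$$

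For $j<m$, put $k=1/\bar H_j$ and $z=1/H_{j+1}-k$. Then $X_j^+=z\sigma_{j+1}-k(\sigma_j-\sigma_{j+1})$, and the first integral equals

$$z^2H_{j+1}\rho_j/\bar\rho_j-2zkG_j+k^2\Big(\int h_j\sigma_j-G_j\Big).$$

By (A.12), the first term here is $zkG_j$. The integral is therefore $k^2\int h_j\sigma_j-o_j\bar C_j$.

By reflection, the second integral is $k^2\int h_j\bar\sigma_j-o_j\bar C_{j-1}$ for $j>1$. For $j=1$, it is $k^2\mathrm{var}_1\sigma_1=k^2\int h_1\bar\sigma_1-o_1^2$. The first integral for $j=m$ is symmetric to this one. Since $k^2H_j=o_j(1+o_j)$, we obtain

$$T_1\le o_1C_1,\qquad T_m\le o_mC_{m-1},\qquad T_j\le o_j(C_{j-1}+C_j-\bar o_j)\quad(1<j<m).$$

Thus (A.11) gives

$$V_C-V_L\le\sum_{j=1}^{m-1}t_jC_j-\sum_{j=2}^{m-1}o_j\bar o_j.\tag{A.16}$$

The right side is at most $2\sum_jC_j$. By (6), this proves $V_L\ge\sum_jv_j$.

The bound 3/2 is equivalent to $3(V_C-V_L)\le V_C$. By (6) and (A.16), it suffices to show that

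$$\sum_{j=1}^{m-1}(3t_j-2)C_j\le\sum_{j=1}^mv_j+3\sum_{j=2}^{m-1}o_j\bar o_j.\tag{A.17}$$

Let $\varphi(o)=(1-o)(3-o)/2$, a convex function. We have $v_j\ge\varphi(o_j)$ and $v_j+3o_j\bar o_j\ge2\sqrt3\,\bar o_j\ge2\varphi(o_j)$. The right side of (A.17) is therefore at least

$$\sum_{j=1}^{m-1}\{\varphi(o_j)+\varphi(o_{j+1})\}\ge\sum_{j=1}^{m-1}\frac{(2-t_j)(6-t_j)}4.$$

We compare term by term. If $t_j\le1$, then $(3t_j-2)C_j\le1$, whereas the last summand is at least 5/4. If $1<t_j<2$, then by (A.15) it is enough that $(3t_j-2)/t_j^2\le(6-t_j)/4$. This inequality is $(t_j-2)^3\le0$.

**(b)** By (a), we may assume that $\eta\le1/10$. Let $\chi_j=\phi_j$ for $0<j<m$ and $\chi_j=2\phi_j$ for $j=0,m$. We show that

$$\|\chi\|^2\lesssim\eta\sum_jv_j.\tag{A.18}$$

Fix $j$, and put $i=\max(j-1,1)$, $k=\min(j+1,m)$, and $\kappa=\log(r_k/r_i)$. Then $\chi_j-\chi_{j-1}=s_k-s_i$. By (A.14), $v_i+v_k\lesssim\kappa\lesssim\eta$.

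The functions $\sigma_i$ and $\sigma_k$ are translates of the logistic function $\sigma_j$ by at most $\kappa$. Such a translation changes the derivative $\sigma_j'=\sigma_j\bar\sigma_j$ by a factor between $e^{-\kappa}$ and $e^\kappa$. Since $s_l=(2+v_l)\sigma_l$, it follows that

$$|s_k'-s_i'|\lesssim\kappa\sigma_j',\qquad\sigma_{j-1}-\sigma_{j+1}\ge\sigma_i-\sigma_k\ge\kappa e^{-\kappa}\sigma_j'.$$

Let $c$ be the value of $s_k-s_i$ at $\log r_j$. Then $|s_k-s_i-c|\lesssim\kappa|\sigma_j-1/2|$. Because $h_j=(p_{j-1}+p_j)\sigma_j'$,

$$T_j(\chi)\lesssim\kappa\int(p_{j-1}+p_j)(\sigma_j-\tfrac12)^2=\kappa(\tfrac12-H_j)\lesssim\eta v_j.$$

This proves (A.18).

Let $\phi^*$ be $\phi$ with the signs of $\phi_0$ and $\phi_m$ reversed. Then $\phi=\frac13\phi^*+\frac23\chi$; this is the device behind Kantorovich's inequality. Taking $g=0$ shows that $\|\phi^*\|^2\le V_C$. Hence, for a universal $K'$,

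$$V_C-V_L=\|\phi\|^2\le(\tfrac13+K'\sqrt\eta)^2V_C.$$

This gives (b) when $K'\sqrt\eta\le1/3$. The remaining range of $\eta$ is covered by (a).

**(c)** Let $\mu$ have mass 1 at 0 and mass $\epsilon$ at $\log w$, where $w>1$. Put

$$\alpha=1+w^m,\qquad\beta=\sum_{j=1}^{m-1}w^j,\qquad d=\frac{w-1}{w+1}.$$

As $\epsilon\to0$, we have $\eta\to0$. The increment of each $s_j$ between the atoms tends to $d$, and the upper atom has $P_j$-probability asymptotic to $\epsilon w^j$. Since $w^m-1=d(\alpha+2\beta)$, formula (4) gives

$$\frac{V_C}{V_L}\to\frac{(\alpha+4\beta)(\alpha+\beta)}{(\alpha+2\beta)^2}.$$

The limit equals 9/8 when $\alpha=2\beta$. For $m\ge3$, this equation has a root $w>1$, because $\alpha<2\beta$ at $w=1$ and $\alpha>2\beta$ for large $w$. For $m=2$, let $w\downarrow1$ after $\epsilon\to0$.

### Proof of Theorem 3

Here $\nu_0=\nu_m=1/2$, so $\phi_j/\nu_j$ is the function $\chi_j$ in (A.18). Every $\nu_j$ is at most 1. Hence (5) gives $V_C-V_L\le\|\chi\|^2$, and (4) and (6) give $V_C\ge\sum_jv_j$. For $\eta\le1/10$, the result follows from (A.18). For larger $\eta$, it is trivial with $K\ge10$.
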